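# The Crossing Dimension Characterizes When a Change Point Can Be Located

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the relationship between input and output changes at an unknown time, and is modeled by a class $\mathcal H_1$ before the change and by a class $\mathcal H_2$ after it. We determine the pairs of classes for which this time can be located, whatever the distributions on the two sides. The answer is given by the *crossing dimension*: the largest number of points on which the differences $h_2-h_1$ realize every sign pattern with a margin. If it is finite at every margin, a change of size $\epsilon$ can be located to within $O(1/\epsilon^2)$ observations, which is optimal. This holds under misspecification, under a simultaneous shift of the input distribution, and even when neither class is learnable. If it is infinite at some margin, no method improves on guessing. For every pair of classes, the sample size needed for the optimal error is the crossing dimension divided by $\epsilon^2$, up to a constant factor in the margin and powers of $\ln(2/\epsilon)$. We also show that no fixed class of test functions with uniform convergence sees all the changes that can be located.

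## 1 Introduction

A plant installs a new sensor, or a lender starts recording a new indicator, and at some later date the outcome begins to depend on it. Whoever must explain the change needs that date, because it can be matched against maintenance logs or outside events. A good predictor for each period is a separate matter, and may be out of reach.

Dhurandhar, Hanneke and Yang [1] formalized this problem with one hypothesis class for each side of the change. Their Search-and-Split method minimizes the empirical risk over a split time and two hypotheses. They bound its excess risk in terms of the sum of the two pseudo-dimensions. That guarantee concerns the fitted functions. It leaves open how close the split is to the true time, and for which classes the time can be found at all. We answer both questions for data that are i.i.d. on each side of the change.

Our contributions are as follows. In Section 3, we give an algorithm that locates a change of unknown size $\epsilon$ to within $O(1/\epsilon^2)$ observations. It needs about $\mathrm{cr}/\epsilon^2$ observations on each side, where $\mathrm{cr}$ is the crossing dimension. For nested binary classes this dimension is the VC dimension of the *old* class, so the new features may be arbitrarily expressive. We also treat an unknown number of changes. In Section 4, we prove matching lower bounds for every pair of classes and deduce a dichotomy: the minimax error is either bounded for each change size, or linear in the sample size for some change size. In Section 5, we show that neither Search-and-Split nor any theory based on uniform convergence of a fixed test class covers all the solvable cases. The supplement (Section 7) gives the characterization when the two hypotheses are coupled and the input distribution shifts.

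## 2 Related Work

Nonparametric change point theory usually measures a change through a fixed class of test functions, such as a VC class [2] or the unit ball of a kernel space [3]. The guarantees apply to changes that this class can see. Theorem 9 shows that this requirement excludes some solvable problems, however the class is chosen.

Another line of work fits flexible predictors on candidate segments [4, 5]. The cross-fitting theory of Qian et al. [5] requires accurate prediction on nearly homogeneous segments. For linear regression, Gao and Wang [6] and Cho, Kley and Li [7] locate changes without estimating the two regression vectors. Conformal methods [8] give distribution-free confidence sets for the change time. Our results differ in giving a condition that is both necessary and sufficient, for arbitrary classes.

The closest combinatorial work is that of Hu and Peale [9], who characterize comparative learning by the *mutual VC dimension*, the largest size of a set shattered by both classes. For binary classes, the crossing dimension equals it. For real-valued classes, the crossing dimension is the fat-shattering dimension at level zero of the class of differences. This differs from their mutual fat-shattering dimension: it can be infinite when $\mathcal H_1$ is a singleton, and zero when both classes fat-shatter the same infinite set.

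Our proofs adapt several known ideas. Lemma 2 extends the disambiguation argument of Alon, Hanneke, Holzman and Moran [10] from binary labels to forbidden triples. Weighting a response by the sample it came from is the device of outcome-weighted learning [11]. The forward and backward martingales in Lemma 3 follow [12, 13]. The trade-off in Theorem 5(b) parallels one in likelihood-free testing [14], and Lemma 7 is in the spirit of Robins and Ritov [15].

## 3 Framework and Theoretical Analysis

Let $\mathcal X$ be an input space, taken countable to avoid questions of measurability. Hypotheses map $\mathcal X$ to $[-1,1]$. Responses lie in $[-2,2]$, which leaves room for noise. The letters $c,C$ denote positive absolute constants, which may differ between statements.

We observe independent pairs $(X_t,Y_t)$, $t=1,\dots,m$, with law $P_1$ for $t<\tau$ and law $P_2$ for $t\ge\tau$. Both laws are arbitrary and unknown. Write $\mu_i$ for the input distribution of $P_i$, $\eta_i$ for its regression function, and $P_iF$ for the expectation of $F$. In the arbitrary fixed design of [1], the time $\tau$ need not be identifiable, which is why we assume stationarity on each side.

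A *change model* is a nonempty set $\mathcal C$ of pairs of hypotheses. The main case is the product $\mathcal C=\mathcal H_1\times\mathcal H_2$. Let $\|g\|_\mu=\sum_x\mu(x)|g(x)|$, and let $\mu_1\wedge\mu_2$ be the pointwise minimum. We measure the size of the change by

$$J=\sup_{(h_1,h_2)\in\mathcal C}\Big\{\|h_1-h_2\|_{\mu_1\wedge\mu_2}-\|\eta_1-h_1\|_{\mu_1}-\|\eta_2-h_2\|_{\mu_2}\Big\}.$$

By the triangle inequality, $J\le\|\eta_1-\eta_2\|_{\mu_1\wedge\mu_2}$. Equality holds if the instance is *well specified*, meaning $(\eta_1,\eta_2)\in\mathcal C$. In general, $J$ is the part of the modeled change that approximation error cannot explain. The coefficient 1 on the error terms cannot be lowered, since $J$ could then be positive with $P_1=P_2$.

**Definition.** A finite set $S\subseteq\mathcal X$ is *crossed with margin $\gamma>0$* if for every $\sigma\in\{\pm1\}^S$ some $(h_1,h_2)\in\mathcal C$ satisfies

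$$\sigma_x\,\big(h_2(x)-h_1(x)\big)\ge\gamma\qquad\text{for all }x\in S.$$

The *crossing dimension* $\mathrm{cr}(\gamma)$ is the supremum of the sizes of such sets.

Our algorithm learns a bounded score $F(x,y)$ whose mean rises at the change. The learner and its sample size $n(\epsilon,\delta)$ are given in Lemma 3.

> **Peel-and-Split (PaS)**, with confidence parameter $\delta$. For $j=0,1,2,\dots$, put $\epsilon_j=2^{-j}$, $\delta_j=2^{-j-2}\delta$ and $n_j=n(\epsilon_j,\delta_j)$, and do the following.
>
> 1. If fewer than $4n_j$ observations remain, report "no change" and stop. Otherwise remove $2n_j$ observations from each end.
> 2. Learn a score $F$ with parameters $(\epsilon_j,\delta_j)$ from half of each removed block. Let $\hat a$ and $\hat b$ be its averages on the other halves of the early and late blocks.
> 3. If $\hat b-\hat a\ge3\epsilon_j/8$, stop and output a split $\hat t$ of the remaining data that minimizes
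> $$G(t)=\sum_{\text{remaining }i<t}\Big(F(X_i,Y_i)-\frac{\hat a+\hat b}{2}\Big).$$

**Theorem 1.** *Assume that $\mathcal C=\mathcal H_1\times\mathcal H_2$, or that $\mathcal C$ is arbitrary and $\mu_1=\mu_2$. Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Suppose that $J\ge\epsilon$ and that each side of the change has at least*

$$N(\epsilon,\delta)=C\,\frac{\big(1+\mathrm{cr}(\epsilon/20)\big)\ln^2(2/\epsilon)+\ln(1/\delta)}{\epsilon^2}$$

*observations. Then for every integer $\ell\ge1$, with probability at least $1-\delta-2e^{-c\epsilon^2\ell}$, PaS outputs $\hat t$ with $|\hat t-\tau|<\ell$. If instead $P_1=P_2$, PaS reports no change with probability at least $1-\delta$.*

The algorithm does not know $\epsilon$, and its error bound depends on neither $m$ nor the classes.

The classes may have no small covers in any of the usual metrics. We cover them instead by products of lists of values. A list may be wide, provided it avoids certain configurations.

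Fix an alphabet $\Sigma$ of size $q$, and declare some non-constant triples in $\Sigma^3$ *forbidden*. Let $U$ be a finite set and $V\subseteq\Sigma^U$.

- A *box* of $V$ consists of a set $S\subseteq U$ and a forbidden triple $(v_{x,0},v_{x,1},v_{x,2})$ for each $x\in S$, such that for every $\omega\in\{0,1,2\}^S$ some $w\in V$ has $w(x)=v_{x,\omega_x}$ on $S$. Its size is $|S|$.
- A list $L\subseteq\Sigma$ is *free* if $L^3$ contains no forbidden triple.
- A *container* is a product $\prod_{x\in U}L_x$ of free lists.

**Lemma 2.** *Let $|U|\le M$ and $1\le D\le M$. If every box of $V$ has size at most $D$, then $V$ is covered by at most $\exp\big(8D\ln^2(eqM/D)\big)$ containers.*

*Proof.* Put $\Lambda=\ln(eqM/D)\ge1$. For $V'\subseteq V$, let $\Phi(V')$ be the number of boxes of $V'$. The empty box gives $\Phi(V')\ge1$ when $V'$ is nonempty. Also,

$$\Phi(V)\le\sum_{i\le D}\binom Miq^{3i}\le e^{3D\Lambda}.$$

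Write $V'_{x,v}=\{w\in V':w(x)=v\}$, and let $(v_0,v_1,v_2)$ be forbidden. Every box of $V'_{x,v_i}$ is a box of $V'$ that does not use $x$. A box shared by all three sets gives a second box of $V'$, obtained by adding the triple at $x$. Every other box is counted at most twice. Hence

$$\sum_{i=0}^2\Phi(V'_{x,v_i})\le2\Phi(V').$$

It follows that the list $L(V',x)=\{v:\Phi(V'_{x,v})>\frac23\Phi(V')\}$ is free.

Given $w\in V$, start with $V'=V$ and visit the points of $U$ in a fixed order. If $w(x)\in L(V',x)$, set $L_x=L(V',x)$. Otherwise set $L_x=\{w(x)\}$, record $(x,w(x))$, and replace $V'$ by $V'_{x,w(x)}$. The result is a container holding $w$, and the set of records determines it.

Throughout, $w\in V'$, and each record multiplies $\Phi(V')$ by at most $2/3$. So there are at most $3D\Lambda/\ln(3/2)\le8D\Lambda$ records. With $z=D/(qM)\le1$, the number of possible record sets is at most

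$$z^{-8D\Lambda}(1+z)^{qM}\le e^{8D\Lambda(\Lambda-1)+D}\le e^{8D\Lambda^2}.\qquad\square$$

To apply the lemma, fix a precision $\rho\in(0,1]$. Round all hypothesis values, with error at most $\rho$, to a grid of $\lceil1/\rho\rceil$ points in $[-1,1]$. The alphabet consists of the *states* $(a,b)$, which are pairs of grid points, so $q\le4/\rho^2$. Let $V_U$ be the set of rounded pairs of $\mathcal C$, restricted to $U$.

Three states $v_i=(a_i,b_i)$ form a *$\gamma$-mask* if, for some sign $s$,

$$s(b_0-a_0)\ge\gamma\quad\text{and}\quad s(a_1-b_2)\ge\gamma.$$

In words, a real change at one state is opposed by a comparison of the old value at a second state with the new value at a third. A *$\gamma$-cross* is a $\gamma$-mask with $v_1=v_2$. Masks are never constant triples.

**Lemma 3.** *Assume that $\mathcal C$ is a product or that $\mu_1=\mu_2$. Let $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $D=1+\mathrm{cr}(\epsilon/10)<\infty$. Put*

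$$n=\big\lceil C\big(D\ln^2(2/\epsilon)+\ln(1/\delta)\big)/\epsilon^2\big\rceil .$$

*From $n(\epsilon,\delta)=3n$ observations of each of $P_1$ and $P_2$, one can construct $F:\mathcal X\times[-2,2]\to[-3,3]$ such that $P_2F-P_1F\ge J-\epsilon/2$ with probability at least $1-\delta$.*

If $D=\infty$, we set $n(\epsilon,\delta)=\infty$.

*Proof.* Take $\rho=\epsilon/40$ and $\gamma=6\rho$. Forbid the $\gamma$-masks if $\mathcal C$ is a product, and the $\gamma$-crosses otherwise.

*Step 1: boxes are small.* Consider a box of $V_U$ on $S$, with signs $s_x$, and let $\sigma\in\{\pm1\}^S$. Let $(h_1,h_2)$ realize the pattern that is $0$ where $\sigma_x=s_x$ and $1$ elsewhere. Let $(h_1',h_2')$ realize the same pattern with $2$ in place of $1$. For crosses, take the same pair twice.

In both cases $(h_1,h_2')\in\mathcal C$. Its rounded value is $(a_0,b_0)$ where $\sigma_x=s_x$, and $(a_1,b_2)$ elsewhere. So $S$ is crossed with margin $\gamma-2\rho=\epsilon/10$, and $|S|\le D$. By Lemma 2, whenever $|U|\le3n$, the set $V_U$ is covered by at most $e^H$ containers, where $H=8D\ln^2(3eqn/D)$.

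*Step 2: one score serves a whole free list.* We claim that each free list $L$ admits a function $f(y)=s(y-\theta)$, with $s\in\{0,\pm1\}$ and $|\theta|\le1$, such that

$$\lambda_2f(b)-\lambda_1f(a)\ge\min(\lambda_1,\lambda_2)\,|a-b|-2\gamma\qquad\text{for all }(a,b)\in L.\tag{1}$$

In the product case, (1) holds for all $\lambda_1,\lambda_2\ge0$ with sum $2$. In the other case it holds for $\lambda_1=\lambda_2=1$.

If $|a-b|<\gamma$ throughout $L$, take $f=0$. Otherwise some state of $L$ has $s(b_0-a_0)\ge\gamma$ for a sign $s$. Since $L$ contains no cross, all its states satisfy $s(a-b)<\gamma$. Thus $f(b)-f(a)\ge|a-b|-2\gamma$ for any $\theta$, which settles the case $\lambda_1=\lambda_2=1$.

If masks are forbidden, we also have $\max_Lsa-\min_Lsb<\gamma$. Let $s\theta$ be the midpoint of these two numbers. Then $f(a)\le\gamma/2$ and $f(b)\ge-\gamma/2$ on $L$. With $\lambda=\min(\lambda_1,\lambda_2)\le1$, the left side of (1) is

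$$\lambda\big(f(b)-f(a)\big)+(\lambda_2-\lambda)f(b)-(\lambda_1-\lambda)f(a)\ge\lambda|a-b|-2\gamma\lambda-\gamma(1-\lambda).$$

This proves the claim.

Each container thus gives a rule $\pi=(\pi_x)_{x\in U}$, which assigns such a function to each point. Let $\Pi_U$ be the resulting set of at most $e^H$ rules. We fix it as a function of the set $U$ alone.

*Step 3: rewards.* Draw independent fair signs $W_1,\dots,W_{3n}$. Let $Z_i=(X_i,Y_i,W_i)$, where $(X_i,Y_i)$ is the $i$th observation from $P_1$ if $W_i=-1$, and from $P_2$ otherwise. The $Z_i$ are i.i.d. Define the reward $r(\pi,Z)=2W\pi_X(Y)\in[-6,6]$, and put

$$\beta=\sqrt{72\big(H+\ln(6n/\delta)\big)/n}.$$

Fix $(h_1,h_2)\in\mathcal C$ that attains $J$ to within $\beta$. With $\lambda_i=2\mu_i/(\mu_1+\mu_2)$, define

$$\Delta=\min(\lambda_1,\lambda_2)|h_1-h_2|-\lambda_1|\eta_1-h_1|-\lambda_2|\eta_2-h_2|.$$

This function takes values in $[-6,2]$, and $\mathbb E\Delta(X)\ge J-\beta$.

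Let $\pi^U\in\Pi_U$ be the rule of a container holding the rounding of $(h_1,h_2)$. Each $\pi^U_x$ is affine and 1-Lipschitz, and undoing the rounding in (1) costs at most $4\rho$. Since $2\gamma+4\rho=2\epsilon/5$, for $x\in U$ we get

$$\mathbb E[r(\pi^U,Z)\mid X=x]=\lambda_2(x)\pi^U_x(\eta_2(x))-\lambda_1(x)\pi^U_x(\eta_1(x))\ge\Delta(x)-2\epsilon/5.\tag{2}$$

*Step 4: the learner.* For $U\supseteq\{X_1,\dots,X_n\}$, let $\hat\pi[U]$ maximize $A(\pi)=\frac1n\sum_{i\le n}r(\pi,Z_i)$ over $\Pi_U$, with ties broken in a fixed order. Write $U_k=\{X_1,\dots,X_k\}$. For $2n<k\le3n$, set

$$F_k(x,y)=\hat\pi[U_{k-1}\cup\{x\}]_x(y),\qquad\text{and output}\quad F=\frac1n\sum_{k=2n+1}^{3n}F_k.$$

For the analysis, put $R_k=r(\hat\pi[U_k],Z_k)$, and let $T_k$ be the average reward of $\hat\pi[U_k]$ on $Z_{n+1},\dots,Z_k$.

We use Hoeffding's inequality for independent variables, for sampling without replacement, and for martingales [16]. Each use bounds a one-sided deviation of size $\beta$ in an average of at least $n$ terms of range at most $12$. It fails with probability at most $e^{-n\beta^2/72}$. There are at most $6ne^H$ uses, so all of the following hold with probability at least $1-\delta$.

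(a) We have $\frac1n\sum_{i\le n}\Delta(X_i)\ge J-2\beta$. Given $X_1,\dots,X_k$, the rule $\pi^{U_k}$ is fixed and its rewards are independent. So by (2), for each $k$,
$$A(\hat\pi[U_k])\ge A(\pi^{U_k})\ge J-2\epsilon/5-3\beta .$$

(b) Given the multiset $\{Z_1,\dots,Z_k\}$, the set $\Pi_{U_k}$ is fixed. The first $n$ observations and the last $k-n$ are each a sample without replacement from this multiset. Comparing both averages with the overall average, for every rule, gives $T_k\ge A(\hat\pi[U_k])-2\beta$ for each $k$.

(c) Let $\mathcal G_k$ be generated by $Z_1,\dots,Z_n$, the multiset $\{Z_{n+1},\dots,Z_k\}$, and $Z_{k+1},\dots,Z_{3n}$. The rule $\hat\pi[U_k]$ is $\mathcal G_k$-measurable, so exchangeability gives $\mathbb E[R_k\mid\mathcal G_k]=T_k$. Also $\mathcal G_k\subseteq\mathcal G_{k-1}$, and $R_k$ is $\mathcal G_{k-1}$-measurable. The $R_k-T_k$ are therefore martingale differences in decreasing order of $k$, and $\frac1n\sum_kR_k\ge\frac1n\sum_kT_k-\beta$.

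(d) Since $R_k=2W_kF_k(X_k,Y_k)$, we have $\mathbb E[R_k\mid Z_1,\dots,Z_{k-1}]=P_2F_k-P_1F_k$. Hence $P_2F-P_1F\ge\frac1n\sum_kR_k-\beta$.

Together these give $P_2F-P_1F\ge J-2\epsilon/5-7\beta$.

Finally, put $u=n\epsilon^2/D\ge C\ln^2(2/\epsilon)$. Then $H+\ln(6n)\le C'D\big(\ln^2u+\ln^2(2/\epsilon)\big)$, with $C'$ independent of $C$. Hence

$$\frac{\beta^2}{\epsilon^2}\le72\Big(\frac{C'\ln^2u}{u}+\frac{C'+1}{C}\Big),$$

and $7\beta\le\epsilon/10$ once $C$ is large enough. $\square$

*Proof of Theorem 1.* Let $j^*$ be the first index with $\epsilon_j\le\epsilon$, so that $\epsilon_{j^*}>\epsilon/2$. Since $\mathrm{cr}$ is nonincreasing, a geometric sum gives $\sum_{j\le j^*}2n_j\le N(\epsilon,\delta)$. In rounds $0,\dots,j^*$, the early blocks therefore come from $P_1$ and the late blocks from $P_2$.

In each such round, Lemma 3 and Hoeffding's inequality show that, with probability at least $1-2\delta_j$,

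$$P_2F-P_1F\ge J-\epsilon_j/2,\qquad|\hat a-P_1F|\le\epsilon_j/16,\qquad|\hat b-P_2F|\le\epsilon_j/16.$$

The failure probabilities sum to at most $\delta$. If no failure occurs, PaS stops in some round $j\le j^*$, and in that round

$$P_1F+\kappa\le\frac{\hat a+\hat b}2\le P_2F-\kappa,\qquad\text{where }\kappa=\epsilon_j/8\ge\epsilon/16 .$$

Condition on the removed data and the learner's coins. The remaining observations are still independent, with their original laws. The process $S_k=G(\tau+k)-G(\tau)$ is a random walk whose steps have mean at least $\kappa$ and range at most $6$. By Hoeffding's lemma, each step $\xi$ satisfies $\mathbb Ee^{-\kappa\xi/9}\le e^{-\kappa^2/18}$. The maximal inequality for the supermartingale $e^{-\kappa S_k/9}$ gives

$$\Pr(S_k\le0\text{ for some }k\ge\ell)\le e^{-\kappa^2\ell/18}.$$

This bounds the probability that $\hat t\ge\tau+\ell$. The event $\hat t\le\tau-\ell$ is symmetric.

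If $P_1=P_2$, then with probability at least $1-\delta$ every round has $\hat b-\hat a\le\epsilon_j/8$, so PaS reports no change. $\square$

**Application to Addition of New Features:** Two common ways of adding features give a small crossing dimension, although the full model is not learnable.

**Corollary 4.** *The conclusion of Theorem 1 holds with $\mathrm{cr}(\epsilon/20)$ replaced by the following quantities.*

*(i) The VC dimension of $\mathcal H_1$, if $\mathcal C=\mathcal H_1\times\mathcal H_2$ and both classes are $\{\pm1\}$-valued. Here $\mathcal H_2$, $\mu_1$ and $\mu_2$ are arbitrary.*

*(ii) The number $k$ of new features $\phi_1,\dots,\phi_k$, if $\mu_1=\mu_2$ and $\mathcal C$ consists of the pairs $\big(\psi(u),\,\psi(u+\sum_iw_i\phi_i)\big)$. Here $\psi:\mathbb R\to[-1,1]$ is nondecreasing, $w\in\mathbb R^k$, and $u:\mathcal X\to\mathbb R$ is arbitrary.*

*Proof.* In (i), realizing $\sigma$ forces $h_2=\sigma$ and $h_1=-\sigma$. So a crossed set is shattered by both classes. In (ii), a nonzero value of $h_2-h_1$ has the sign of $\sum_iw_i\phi_i$. A $k$-dimensional linear space cannot realize all strict sign patterns on $k+1$ points. $\square$

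The classes of finite pseudo-dimensions $p_1,p_2\ge1$ studied in [1] are also covered. On $d\ge\max(p_1,p_2)$ points, they have sup-norm covers of radius $\gamma/3$ and sizes at most $(Cd/(\gamma p_i))^{p_i}$ [17]. A crossed set needs $2^d$ different pairs of cover elements, so $\mathrm{cr}(\gamma)=O\big((p_1+p_2)\ln(4/\gamma)\big)$.

**Remarks on Multiple Change Times:** Suppose there are $K$ changes, with $K$ unknown. Assume that each has $J\ge\epsilon$ for a known $\epsilon$, and that $\mathcal C$ is a product or the input distribution is constant. Let $n=\lceil N(\epsilon,\delta/(4m))\rceil$, and suppose every segment has length at least $8n$. Use PaS with confidence parameter $\delta/(4m)$, as follows.

1. For each multiple $u$ of $n$, run it on the window $[u-2n,u+2n)$, if that window lies within the data. Flag $u$ if it outputs a split.
2. Group flags that are less than $4n$ apart.
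3. For the first flag $u$ of each group, output the result of running it on $[u-3n,u+3n)$.

With probability at least $1-\delta$, this returns exactly $K$ times, each within $C\ln(2K/\delta)/\epsilon^2$ of its change.

To see this, apply Theorem 1 to each window. Windows without a change are not flagged, and each change has a flagged $u$ within distance $n$. Every flag is thus less than $2n$ from a change, so the groups correspond to the changes. Each final window contains one change with at least $n$ observations on each side. It is one of at most four fixed windows for that change. A union bound over these at most $m+4K\le2m$ runs bounds the probability of a wrong count, or of an error of at least $\ell$, by $\delta/2+8Ke^{-c\epsilon^2\ell}$.

## 4 Matching Lower Bounds

Given a prior over instances $(P_1,P_2)$, let $\mathbb P_\tau$ be the law of the $m$ observations when the instance is drawn from the prior and the change is at $\tau$. Write $\mathrm{TV}$ for total variation distance.

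**Theorem 5.** *(a) Let $\mathcal C$ be arbitrary, and suppose $\mathrm{cr}(\gamma)=\infty$. For every $m$, $\zeta>0$ and $0<\epsilon<\gamma$, there is a prior over well-specified instances with $\mu_1=\mu_2$ and $J\ge\epsilon$ such that $\mathrm{TV}(\mathbb P_\tau,\mathbb P_{\tau'})\le\zeta$ for all $\tau,\tau'$.*

*(b) Let $\mathcal C=\mathcal H_1\times\mathcal H_2$ and $\epsilon\in(0,1]$, and let $d$ be an integer with $1\le d\le\mathrm{cr}(2\epsilon)$. There is a prior over instances with $\mu_1=\mu_2$ and $J\ge\epsilon$ such that $\mathrm{TV}(\mathbb P_\tau,\mathbb P_{\tau'})\le1/4$ whenever*

$$|\tau-\tau'|\le c\max\Big\{\frac1{\epsilon^2},\ \frac{d}{m\,\epsilon^4\ln^2(2/\epsilon)}\Big\}.$$

Crossing constrains only signs, so the magnitudes of the hypotheses could still reveal the change. We first pass to a box, where the values are controlled too.

**Lemma 6.** *Let $U$ be a set of $d\ge1$ points crossed with margin $\gamma$, and let $0<\rho<\gamma/2$. Then $V_U$ has a box of $(\gamma-2\rho)$-crosses of size at least $\max\{1,\,cd/\ln^2(2/\rho)\}$.*

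*Proof.* Forbid these crosses, and let $D$ be the largest size of a box. If two pairs realize different sign patterns, their rounded states form a cross at a point where the patterns differ. So $D\ge1$, and no container holds two such pairs. Lemma 2 gives $(d/D)\ln2\le8\ln^2(eqd/D)$. Hence $d/D\le C\ln^2(2/\rho)$. $\square$

The next lemma is stated for masks because Section 7 uses it again.

**Lemma 7.** *Fix $m$, $\rho$ and $g>0$. Suppose the sets $V_U$ have arbitrarily large boxes of $g$-masks. Then some prior over well-specified instances with $J\ge g/2-2\rho$ has $\mathrm{TV}(\mathbb P_\tau,\mathbb P_{\tau'})\le m\rho$ for all $\tau,\tau'$. If the masks are crosses, we may take $\mu_1=\mu_2$ and $J\ge g-2\rho$.*

*Proof.* There are finitely many triples. So we can find a box on a set $S$ of size $3k$, with $k\ge4m/\rho$, that has the same triple at every point. Put $A=s(b_0-a_0)$, $A'=s(a_1-b_2)$ and $\lambda=A'/(A+A')$. Then

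$$\lambda a_0+(1-\lambda)a_1=\lambda b_0+(1-\lambda)b_2.\tag{3}$$

Partition $S$ uniformly at random into parts $S_0,S_1,S_2$ of size $k$. Let $(\eta_1,\eta_2)\in\mathcal C$ have rounded value $v_i$ on $S_i$, and let responses take values in $\{\pm2\}$. For $i=1,2$, set

$$\mu_i=\lambda\,\mathrm{Unif}(S_0)+(1-\lambda)\,\mathrm{Unif}(S_i).$$

Since $A,A'\ge g$, we get $J\ge\lambda A-2\rho\ge g/2-2\rho$. For crosses, use $S_1$ in both mixtures. Then $\mu_1=\mu_2$ and $J\ge g-2\rho$.

Now modify the experiment in two ways. Replace the means by their rounded values, and sample within each part without replacement. This changes $\mathbb P_\tau$ by at most $m\rho/4+m^2/k\le m\rho/2$.

In the modified experiment, condition on which part each observation uses. The inputs then form a uniformly random tuple of distinct points of $S$, independent of the responses. The parts are chosen independently over time, so by (3) the responses are i.i.d. The modified law therefore does not depend on $\tau$. $\square$

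*Proof of Theorem 5.* For (a), choose $\rho$ with $\gamma-4\rho\ge\epsilon$ and $m\rho\le\zeta$. Apply Lemma 6, and then Lemma 7 with $g=\gamma-2\rho$.

For (b), take $\rho=\epsilon/6$ and $g=5\epsilon/3$. Lemma 6 gives a box of $g$-crosses on a set $S$ of size $D\ge\max\{1,\,cd/\ln^2(2/\epsilon)\}$. At $x\in S$, let $a_-\le a_+$ be the two rounded values of $h_1$, and let $b_-\le b_+$ be those of $h_2$. Because $\mathcal C$ is a product, these values can be chosen independently for $h_1$ and $h_2$, and independently across $S$.

The intervals $[a_-,b_+]$ and $[b_-,a_+]$ have length at least $g$, and they intersect. Choose intersecting subintervals $[l,l+g]$ and $[l',l'+g]$, respectively. Draw $\sigma\in\{\pm1\}^S$ uniformly, and define the instance and a comparison pair at each $x$ as follows.

| $\sigma_x$ | $(\eta_1(x),\eta_2(x))$ | rounded $(h_1(x),h_2(x))$ |
|---|---|---|
| $+1$ | $(l,\ l+g)$ | $(a_-,\ b_+)$ |
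| $-1$ | $(l'+g,\ l')$ | $(a_+,\ b_-)$ |

Inputs are uniform on $S$, and responses take values in $\{\pm2\}$. For the rounded values, $|h_1-h_2|-|\eta_1-h_1|-|\eta_2-h_2|=g$ at every point. Hence $J\ge g-4\rho=\epsilon$.

Since $|l-l'|\le g$, we can write $\eta_i(x)=u_x+\sigma_xe_{i,x}$ with $|e_{i,x}|\le g$. The center $u_x=(l+l'+g)/2\in[-1,1]$ is the same for $i=1,2$. Let $P_0$ have uniform inputs and $\{\pm2\}$-valued responses with mean $u_x$. For laws on $\{\pm2\}$ with means $v$ and $u$, where $|u|\le1$, the chi-squared bound gives

$$\mathrm{KL}\le\frac{(v-u)^2}{4-u^2}\le\frac{(v-u)^2}3.\tag{4}$$

Let $\tau'=\tau+\ell$. The observations outside $[\tau,\tau')$ have the same joint law under $\mathbb P_\tau$ and $\mathbb P_{\tau'}$. Let $\mathbb Q$ give them this law, and draw the $\ell$ middle observations independently from $P_0$.

Let $\mathbb P$ be either $\mathbb P_\tau$ or $\mathbb P_{\tau'}$. Apply the chain rule to $\mathrm{KL}(\mathbb P\|\mathbb Q)$, revealing the outside observations first. Consider a middle observation, let $O$ be the data revealed before it, and put $\bar\sigma_x=\mathbb E_{\mathbb P}[\sigma_x\mid O]$. By (4), this observation contributes at most $\frac{g^2}{3D}\sum_x\mathbb E\bar\sigma_x^2$. The sum is at most $D$. It also satisfies

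$$\sum_x\mathbb E\bar\sigma_x^2\le2\sum_xI(\sigma_x;O)\le2I(\sigma;O)\le\frac{2mg^2}3,$$

where $I$ is mutual information. The three steps use Pinsker's inequality, the independence of the signs, and (4) with a product of copies of $P_0$ as reference law. Thus

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{\ell g^2}3\min\Big\{1,\frac{2mg^2}{3D}\Big\}.$$

For a small enough $c$, this is at most $1/32$. Both laws are then within total variation $1/8$ of $\mathbb Q$. $\square$

For $m$ divisible by $4$, let $\ell^*(m,\epsilon)$ be the minimax error. This is the least integer $\ell$ for which some estimator has $|\hat t-\tau|\le\ell$ with probability at least $2/3$, whenever $J\ge\epsilon$ and $m/4\le\tau\le3m/4$.

**Corollary 8.** *For every product model $\mathcal H_1\times\mathcal H_2$, exactly one of the following holds.*

*(i) $\mathrm{cr}(\gamma)<\infty$ for all $\gamma>0$. Then for every $\epsilon\in(0,1]$,*

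$$\ell^*(m,\epsilon)\le\frac{C}{\epsilon^2}\qquad\text{whenever}\quad m\ge C\,\frac{\big(1+\mathrm{cr}(\epsilon/20)\big)\ln^2(2/\epsilon)}{\epsilon^2}.$$

*If $\mathrm{cr}(2\epsilon)\ge1$, then for every $m$,*

$$2\ell^*(m,\epsilon)\ge\min\Big\{\frac m2,\ \Big\lfloor c\max\Big\{\frac1{\epsilon^2},\frac{\mathrm{cr}(2\epsilon)}{m\epsilon^4\ln^2(2/\epsilon)}\Big\}\Big\rfloor\Big\}.$$

*(ii) $\mathrm{cr}(\gamma)=\infty$ for some $\gamma>0$. Then $\ell^*(m,\epsilon)=m/4$ for all $m$ and all $0<\epsilon<\gamma$, even over well-specified instances with $\mu_1=\mu_2$.*

*Proof.* The upper bound in (i) is Theorem 1. The upper bound in (ii) is attained by always guessing $m/2$. If $|\tau-\tau'|>2\ell^*$, the success events for $\tau$ and $\tau'$ are disjoint, which forces $\mathrm{TV}(\mathbb P_\tau,\mathbb P_{\tau'})\ge1/3$. Theorem 5 now gives both lower bounds. $\square$

In particular, outside the trivial range $m=O(1/\epsilon^2)$, an error of order $1/\epsilon^2$ requires $m=\Omega\big(\mathrm{cr}(2\epsilon)/(\epsilon^2\ln^2(2/\epsilon))\big)$. This matches Theorem 1 up to the margin and the logarithms. The dichotomy between bounded and linear error also holds for every change model when $\mu_1=\mu_2$, by the same proof.

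## 5 Limits of Existing Methods

Search-and-Split can fail at crossing dimension zero. Take $\mathcal H_1=\{0\}$, and let $\mathcal H_2$ contain all functions into $[0,1]$. Let $Y$ be a fair sign before the change and equal to $1$ after it. Draw inputs uniformly from a set so large that they are distinct with high probability. Then $J=1$.

With distinct inputs, the minimal squared loss of an observation is $1$ if it precedes the split, and $\mathbb 1[Y=-1]$ otherwise. So the chosen split is no later than the first $Y_t=1$, wherever $\tau$ lies. This is an instance of the overfitting bias discussed in [5].

In this example, the single test function $(x,y)\mapsto y$ reveals the change. One might hope that finite crossing dimension always provides a suitable fixed class of test functions. It does not. Recall that a class is *uniform Glivenko–Cantelli* if its empirical means converge uniformly over the class and over all distributions.

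**Theorem 9.** *There are classes $\mathcal H_1,\mathcal H_2$ with $\mathrm{cr}(\gamma)\le1$ for all $\gamma>0$ and the following property. For every bounded uniform Glivenko–Cantelli class $\mathcal F$ on $\mathcal X\times[-2,2]$ and every $\alpha>0$, some well-specified instance with $\mu_1=\mu_2$ and $J=1$ has*

$$\sup_{f\in\mathcal F}|P_2f-P_1f|<\alpha .$$

By Theorem 1, PaS locates all these changes with constant error, from a constant number of observations on each side.

*Proof.* We use two known facts.

- For every $n$, there is a class of partial $\{\pm1\}$-valued functions on $n$ points that shatters no two points, such that any set of total functions containing an extension of each member has size at least $\exp\big((\ln n)^{2-o(1)}\big)$ [10, Theorem 11]. These classes are also used for entropy lower bounds in [18].
- A bounded uniform Glivenko–Cantelli class has finite fat-shattering dimension at every scale [19]. Consequently, at any fixed radius, its restrictions to $n$ points have sup-norm covers of size $\exp\big(O(\ln^{3/2}n)\big)$ [20].

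Let $\mathcal X$ be the disjoint union of the domains in the first fact. Let $\mathcal H_1=\{0\}$, and let $\mathcal H_2$ consist of all the partial functions, extended by $0$. A crossed set lies in one domain and is shattered there, so $\mathrm{cr}(\gamma)\le1$.

Take $h\in\mathcal H_2$ and a distribution $\mu$ on its support. Let $X\sim\mu$ throughout, with $Y$ an independent fair sign before the change and $Y=h(X)$ after it. Then $J=1$, and

$$P_2f-P_1f=\mathbb E_\mu[h\,u_f],\qquad u_f(x)=\tfrac12\big(f(x,1)-f(x,-1)\big).$$

The convex hull $\mathcal U$ of $\{\pm u_f:f\in\mathcal F\}$ is uniform Glivenko–Cantelli. Indeed, we may apply the assumption on $\mathcal F$ to laws with $Y\equiv1$ and with $Y\equiv-1$, and convex combinations do not increase the uniform deviation.

Suppose the conclusion fails for some $\alpha$. By the minimax theorem on the finite support of $h$, some $u\in\mathcal U$ has $hu>\alpha/2$ on that whole support. Take a sup-norm cover of $\mathcal U$ of radius $\alpha/2$ on the $n$th domain. The signs of its elements extend every partial function on that domain. There are only $\exp\big(O(\ln^{3/2}n)\big)$ of them, which contradicts the first fact for large $n$. $\square$

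## 6 Discussion

The cost of locating a change is governed by the complexity of its *direction*, the sign of $h_2-h_1$. The complexity of the two regression functions matters only through this sign. For product models, a simultaneous shift of the inputs does not alter the characterization.

Three questions remain. First, our learner is not computationally efficient, and it would be useful to know when risk minimization oracles for the two classes can replace it. Second, at fixed $\epsilon$ and up to the choice of margin, our bounds place the sample size for merely *coarse* localization between the square root of the crossing dimension and the dimension itself. They do not determine it further. Third, we allow the input distribution to change only at the change times, and PaS may report a change that affects only the inputs. We do not characterize when such changes can be ignored.

## 7 Supplement: Results for Coupled Models under Input Shift

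One case is not covered above: a model that is not a product, together with $\mu_1\ne\mu_2$. Here a shift of the inputs can hide a real change, as in Simpson's paradox, and a different dimension is needed.

Call a finite set $S$ *masked with margin $\gamma$* if there are signs $s_x$ and levels $\theta_x$ with the following property. For every $\omega\in\{0,1,2\}^S$, some $(h_1,h_2)\in\mathcal C$ satisfies, at each $x\in S$,

$$\begin{cases}s_x\big(h_2(x)-h_1(x)\big)\ge\gamma&\text{if }\omega_x=0,\\ s_x\big(h_1(x)-\theta_x\big)\ge\gamma/2&\text{if }\omega_x=1,\\ s_x\big(\theta_x-h_2(x)\big)\ge\gamma/2&\text{if }\omega_x=2.\end{cases}$$

Let the *masking dimension* $\mathrm{mk}(\gamma)$ be the supremum of the sizes of such sets.

**Theorem A1.** *Let $\mathcal C$ be any change model, and allow $\mu_1\ne\mu_2$. The conclusion of Theorem 1 holds with $\mathrm{mk}$ in place of $\mathrm{cr}$, both in the algorithm and in the bound. Conversely, if $\mathrm{mk}(\gamma)=\infty$, then $\ell^*(m,\epsilon)=m/4$ for all $m$ divisible by $4$ and all $0<\epsilon<\gamma/2$, even over well-specified instances.*

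*Proof.* The set underlying a box of $\gamma$-masks is masked with margin $\gamma-2\rho$, with levels $\theta_x=(a_1+b_2)/2$. So we may forbid masks in Lemma 3 and use this observation in place of Step 1. Steps 2–4, in their version for masks, and the proof of Theorem 1 make no other use of the product structure.

For the converse, choose $\rho$ with $\gamma/2-3\rho\ge\epsilon$ and $m\rho\le1/4$, and forbid the $(\gamma-2\rho)$-masks. Take a masked set $U$ of size $d$, and fix one realizing pair for each of the $3^d$ patterns.

If three patterns take the values $0,1,2$ at some point, the rounded states of their pairs form a forbidden triple there. A container therefore accounts for at most $2^d$ patterns, and at least $(3/2)^d$ containers are needed. If all boxes had size at most some fixed $D\ge1$, Lemma 2 would give

$$(3/2)^d\le\exp\big(8D\ln^2(eqd/D)\big),$$

which fails for large $d$. So the boxes are arbitrarily large. Lemma 7 with $g=\gamma-2\rho$ now gives a prior with $J\ge\epsilon$ and $\mathrm{TV}(\mathbb P_\tau,\mathbb P_{\tau'})\le1/4$ for all $\tau,\tau'$. We conclude as in Corollary 8. $\square$

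As an example, let $\mathcal X$ be infinite and $\mathcal C=\{(h,h+\frac12):h:\mathcal X\to[-1,\frac12]\}$. The crossing dimension is zero, so the change is easy to locate when the input distribution stays fixed. Taking $s_x=1$ and $\theta_x=0$ shows that $\mathrm{mk}(1/2)=\infty$. When the inputs may shift, even this known constant increase over an arbitrary baseline cannot in general be located.
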